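\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,url}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\what}{\widehat}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On the Privacy of Sampling with Post Randomization: A Proof by a Single Draw}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the data release system of Lin, Wang and Rane, in which $m$ out of $n$ records are sampled without replacement, encrypted, and perturbed by Post Randomization (PRAM) with parameter $\gamma$. They proved that it is $\epsilon$-differentially private with $e^\epsilon=(n+m(\gamma-1))/n$, and that this value is tight. We give a short proof of this theorem. As far as any one respondent is concerned, the sampling amounts to a single draw from a deck of $n$ cards, $m$ of which belong to that respondent. The distribution of one perturbed draw is an explicit fraction, from which $e^\epsilon$ can be read off. We also give a short proof of their utility theorem, with a smaller error bound, and recover their optimal number of samples.
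\end{abstract}

\section{Introduction}

Statistical studies often need data that no single organization holds. For example, a curator Alice may know the education of a group of people, a curator Bob may know their salaries, and a researcher may want the joint distribution of the two. Differential privacy~\cite{dmns} requires that whatever the researcher receives be nearly unaffected by the record of any one person.

Lin, Wang and Rane~\cite{lwr} designed a system for this task from random sampling, one-time pads, and PRAM~\cite{pram}, a form of randomized response~\cite{warner}. PRAM alone allows one record to change the probability of an output by a factor $\gamma$. Their central result is that sampling $m$ of the $n$ respondents first lowers this factor to $(n+m(\gamma-1))/n$. Their second theorem bounds the researcher's estimation error. In this work we prove both theorems from first principles.

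Earlier results on the privacy gained by sampling~\cite{klnrs,lqs} include each record independently. For a sample of fixed size, the proof in~\cite{lwr} regroups a sum over all samples, bounds a ratio of sums by the largest ratio of groups, and applies three relations among the terms of that group. The result is now known for any private mechanism in place of PRAM. Balle, Barthe and Gaboardi~\cite{bbg} derive it from couplings and a convexity property of divergences. The simplest proof that we know is Ullman's~\cite{ullman}, written out with the tight constant by Huang and Canonne~\cite[Section~6]{hc}. It considers the probabilities $C$ and $C'$ of an event under the two databases given that the differing respondent is sampled, and its probability $D$ given that this respondent is not. It shows that $C\le\gamma C'$ and, by matching the two kinds of samples, that $C\le\gamma D$. It then splits $\gamma\min(C',D)$ into two terms, bounds the minimum by $C'$ in one and by a convex combination of $C'$ and $D$ in the other, and recombines.

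Our proof consists of one count and one inequality. We generate the sample so that the differing respondent can enter only through a final uniform draw from $n$ cards, $m$ of which are that respondent's. Only one output symbol then matters, and we write down its distribution exactly. The quantities $C$, $C'$ and $D$, the comparisons among them, and the minimum and convexity steps are not needed. The proof also applies to the encrypted output as it stands, so it does without the commutation lemma and the sufficient statistic argument of~\cite{lwr}.

The ingredients have precedents. Our way of generating the sample is the last step of Floyd's sampling algorithm~\cite{floyd}, with the new element placed in a random position. The count that justifies it is the same combinatorial fact that lies behind Ullman's matching and the regrouping in~\cite{lwr}: the samples that our final draw can produce form one of the groups used there. Cheu and Nayak~\cite[Theorem~12]{cn} analyze randomized response on a single draw, which is the case $m=1$, using a lower bound on the output probabilities as we do. Our contribution is to reduce every $m$ to a single uniform draw, an argument that we have not seen in the privacy literature. Our utility proof combines the second moment calculation for randomized response on independent data~\cite[Proposition~3]{kbr} with the classical negative correlation of draws without replacement.

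Section~\ref{sec:problem} sets out the notation and the privacy and utility criteria. Section~\ref{sec:analysis} recalls the system and contains all of the proofs. Section~\ref{sec:discussion} summarizes them and comments on their assumptions.

\section{Problem Formulation}
\label{sec:problem}

The setting is that of~\cite{lwr}, with each respondent's two attributes written as one symbol.

\subsection{Type and Matrix Notation}

Let $\calZ:=\calX\times\calY$ be a finite alphabet of size $d=|\calX||\calY|\ge2$. Distributions on $\calZ$ are column vectors, and $\mathbf{e}_u$ is the point mass at $u$. The \emph{type} of a sequence $z^n=(z_1,\ldots,z_n)$ is
\[
T_{z^n}:=\frac1n\sum_{l=1}^n\mathbf{e}_{z_l}.
\]
A random mapping from $\calZ$ to itself is a matrix $A$, where $A[u,v]$ is the probability that input $v$ produces output $u$.

\subsection{System Framework}

Respondent $l\in\{1,\ldots,n\}$ has the record $z_l=(x_l,y_l)$, of which Alice holds $x_l$ and Bob holds $y_l$. The curators send encrypted data to a server. The researcher receives the server's output $O$ and the curators' keys $K$, and computes an estimate $\what T$ of the joint type $T:=T_{z^n}$. We regard the database as fixed. Our bounds hold for every database, and hence for random ones too.

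\subsection{Privacy and Utility Conditions}

\begin{definition}[\cite{dmns}]
The system is \emph{$\epsilon$-differentially private} if, for all databases $z^n$ and $\dot z^n$ that differ in at most one record and all sets $\calS$,
\[
\Pr\big[(O,K)\in\calS\mid z^n\big]\le e^\epsilon\Pr\big[(O,K)\in\calS\mid\dot z^n\big].
\]
\end{definition}

The criterion for utility is the expected error $E\|\what T-T\|_2$.

\section{System and Analysis}
\label{sec:analysis}

We first describe the system, then prove the privacy theorem, and finally treat the estimation error and the choice of $m$.

\subsection{System Architecture}

Fix $1\le m\le n$ and $\gamma>1$. The PRAM matrix is
\begin{equation}\label{eqn:A}
A[u,v]:=\frac{1+(\gamma-1)\,\mathbf{1}\{u=v\}}{q},\qquad q:=\gamma+d-1.
\end{equation}
Give $\calX$ and $\calY$ group operations, and let $\oplus$ and $\ominus$ denote componentwise addition and subtraction in $\calZ$. The system has four stages, and each random stage uses fresh randomness.

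{\bf Sampling:} The curators jointly choose $(I_1,\ldots,I_m)$ uniformly among ordered $m$-tuples of distinct respondents. We say that respondent $I_i$ fills \emph{slot} $i$.

{\bf Encryption:} The curators choose a uniform key $K\in\calZ^m$ and send $z_{I_i}\oplus K_i$, $i=1,\ldots,m$, to the server. Alice handles the $\calX$ components and Bob the $\calY$ components. This message is uniform whatever the database is, so the server learns nothing.

{\bf Perturbation:} Independently for each slot, the server draws $O_i$ from the distribution $A[\,\cdot\,,z_{I_i}\oplus K_i]$.

{\bf Release:} Given $O=(O_1,\ldots,O_m)$ and $K$, the researcher decrypts $\what Z_i:=O_i\ominus K_i$ and sets $\what T:=A^{-1}T_{\what Z^m}$.

\subsection{Sampling Enhances Privacy}

The following is the privacy theorem of~\cite{lwr}.

\begin{theorem}\label{thm:privacy}
The system is $\epsilon$-differentially private with
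\begin{equation}\label{eqn:privacy}
e^\epsilon=\frac{n+m(\gamma-1)}{n}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let the two databases agree except at respondent $k$. Take a deck of $n$ cards labeled $1,\ldots,n$, and generate the sample in two steps.
\begin{enumerate}
\item Choose a slot $J$ uniformly. Fill the other $m-1$ slots, uniformly without replacement, with respondents other than $k$.
\item Relabel the cards of these $m-1$ respondents with $k$, so that $m$ cards now read $k$. Fill slot $J$ by drawing one of the $n$ cards uniformly.
\end{enumerate}
All runs of this procedure are equally likely. A sample that contains $k$ arises from $m$ runs (one choice of $J$, $m$ choices of card), and so does a sample that omits $k$ ($m$ choices of $J$, one card for each). The sample is therefore uniform, as required.

Condition on Step~1 and on the keys, neither of which involves the data. The symbols $O_1,\ldots,O_m$ are now independent, and only $O_J$ depends on record $k$. By~(\ref{eqn:A}), it takes the value $u$ with probability
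\begin{equation}\label{eqn:draw}
\frac{n+N(\gamma-1)}{nq},
\end{equation}
where $N$ is the number of cards whose label $l$ satisfies $z_l\oplus K_J=u$. Changing record $k$ changes $N$ by at most $m$. The numerator, which is at least $n$, thus grows by at most $m(\gamma-1)$, and hence by a factor of at most $(n+m(\gamma-1))/n$. The same bound follows for the conditional probability of any event $(O,K)\in\calS$, and averaging over Step~1 and the keys completes the proof.
\end{IEEEproof}

The example given in~\cite{lwr} for tightness is a case of equality in this argument.

\begin{example}
Take $z^n=(b,a,\ldots,a)$ and $\dot z^n=(a,\ldots,a)$ with $a\ne b$, and consider the event that every symbol decrypts to $b$. Whatever the keys and the result of Step~1, we have $N=m$ in~(\ref{eqn:draw}) for $z^n$ and $N=0$ for $\dot z^n$. The ratio of the two probabilities is exactly~(\ref{eqn:privacy}), so no smaller $\epsilon$ is valid.
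\end{example}

The next remark is not needed for Theorem~\ref{thm:privacy}. It shows that the deck also yields the general result of~\cite{ullman,bbg}.

\begin{remark}
Apply to the sampled records any mechanism for which changing one input raises the probability $p$ of an event to at most $\gamma p+\delta$. Fix an event and condition on Step~1. Let $f(v)$ be the probability of the event when slot $J$ holds the record $v$, and let $f_0:=\inf_v f(v)$, so that $f_0\le f\le\gamma f_0+\delta$. The probabilities $P$ and $\dot P$ of the event under the two databases are averages of $f$ over the deck, and differ only in the terms from $m$ cards. Hence
\[
P-\dot P\le\frac mn\big((\gamma-1)f_0+\delta\big)\le\frac mn\big((\gamma-1)\dot P+\delta\big).
\]
That is, $P\le e^\epsilon\dot P+m\delta/n$, and this inequality survives averaging over Step~1.
\end{remark}

\subsection{Utility Analysis}

The symmetric matrix $A$ fixes the constant vectors and multiplies every vector whose entries sum to zero by $(\gamma-1)/q$. Its condition number is therefore
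\[
c=\frac{q}{\gamma-1}=1+\frac{d}{\gamma-1}.
\]
The utility theorem of~\cite{lwr} bounds the expected error by $(c\sqrt d+1)/\sqrt m$. On the evidence of their experiments, its authors also suggest $(c+1)/\sqrt m$ as an approximate bound. The following theorem implies both.

\begin{theorem}\label{thm:utility}
For every database,
\[
E\big\|\what T-T\big\|_2\le\frac{c}{\sqrt m}.
\]
\end{theorem}

\begin{IEEEproof}
By~(\ref{eqn:A}), $A[u\oplus w,v\oplus w]=A[u,v]$. So, given the sample, the $\what Z_i$ are independent with distributions $A\mathbf{e}_{z_{I_i}}$. Let $\xi_i:=\mathbf{e}_{\what Z_i}-AT$. Its entries sum to zero, so $A^{-1}\xi_i=c\,\xi_i$ and
\[
\what T-T=\frac cm\sum_{i=1}^m\xi_i.
\]
Since $I_i$ is uniform, the unit vector $\mathbf{e}_{\what Z_i}$ has mean $AT$, and $E\|\xi_i\|_2^2=1-\|AT\|_2^2\le1$. The vectors $h_l:=A\mathbf{e}_{z_l}-AT$ satisfy $\sum_{l=1}^n h_l=0$, so for $i\ne j$,
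\[
E\langle\xi_i,\xi_j\rangle
=\frac{\sum_{l\ne l'}\langle h_l,h_{l'}\rangle}{n(n-1)}
=-\frac{\sum_l\|h_l\|_2^2}{n(n-1)}\le0.
\]
Thus $E\|\what T-T\|_2^2\le c^2/m$, and Jensen's inequality gives the claim.
\end{IEEEproof}

When $\epsilon>0$ is prescribed, a larger sample requires more noise, since~(\ref{eqn:privacy}) forces $\gamma=1+(n/m)(e^\epsilon-1)$. As in~\cite{lwr}, we optimize this tradeoff with $m$ treated as a positive real number.

\begin{corollary}
Let $m_0:=n(e^\epsilon-1)/d$. At privacy level $\epsilon$, the bound $c/\sqrt m$ is smallest at $m=m_0$, where it equals $2/\sqrt{m_0}$. The bound $(c\sqrt d+1)/\sqrt m$ is smallest at the value found in~\cite{lwr},
\[
m^*=\Big(1+\frac1{\sqrt d}\Big)m_0=\frac{n(1+\sqrt d)(e^\epsilon-1)}{d^{3/2}}.
\]
\end{corollary}

\begin{IEEEproof}
Here $c=1+m/m_0$, so the two bounds are
\[
\frac1{\sqrt m}+\frac{\sqrt m}{m_0}
\qquad\text{and}\qquad
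\frac{1+\sqrt d}{\sqrt m}+\frac{\sqrt{dm}}{m_0}.
\]
Each is a sum of two positive terms whose product does not depend on $m$, and so is smallest when the terms are equal.
\end{IEEEproof}

\section{Discussion}
\label{sec:discussion}

\subsection{Summary of Results}

The privacy theorem reduces to a statement about one perturbed draw from a deck. In the factor $(n+m(\gamma-1))/n$, each of the $n$ cards contributes $1$ regardless of the data, and each of the $m$ cards held by one respondent can contribute a further $\gamma-1$. The utility theorem follows because inverting PRAM simply multiplies the error by $c$. Using this identity in place of a condition number inequality removes the factor $\sqrt d$ by which the experiments in~\cite{lwr} found the original bound to be loose.

\subsection{Practical Considerations}

The deck depends on $k$ and is only a device for the analysis. The curators may use any method that produces a uniform ordered sample hidden from the researcher. The random order does matter. Suppose that $m=2$ of $n=3$ records were released in database order. For the databases $(1,2,3)$ and $(3,2,3)$, the decrypted output $(1,2)$ would have likelihood ratio $(\gamma^2+\gamma+1)/(\gamma+2)$, which exceeds the value $(2\gamma+1)/3$ given by~(\ref{eqn:privacy}).

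The proofs of both theorems work for each fixed key. They therefore remain valid for keys produced by a stream cipher, provided that the keys are independent of the data and of the other random choices. Uniformity of the keys is used only for secrecy against the server.

\end{document}
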